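# Simultaneously Learning Stochastically Constrained and Adversarial Bandits with Switching Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

In bandits with switching cost $\lambda$, a best-of-both-worlds algorithm should have $\tilde O((\lambda K)^{1/3}T^{2/3})$ adversarial regret. It should also have logarithmic regret when the mean losses drift but their gaps $\Delta_i$ stay fixed. Amir et al. (2022) asked for the optimal regret in the latter setting, and whether $o(\lambda K\log T/\Delta^2)$ is possible for equal gaps. We treat the problem as learning with a feedback graph without self-loops, and adapt the exploration–exploitation mechanism of Kong, Zhou and Li (2022). If the drift may react to the learner, the optimal regret is $\Theta(\sum_i(\lambda+\Delta_i)\Delta_i^{-2}\log T)$, and the second question has a negative answer. If the drift is oblivious, the answer is positive. For $\lambda\le1$, each term can then be divided by $\log^2(2+\lambda/\Delta_i)$. This is optimal up to a constant for equal gaps, and up to $O(\log\log K)$ in general.

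## 1 Introduction

A multi-armed bandit with switching costs is a game of $T$ rounds on $K$ arms. The learner repeatedly plays an arm, sees only that arm's loss, and pays an extra $\lambda$ whenever it changes arms. Its regret is its total cost minus the loss of the best fixed arm.

Two environments have been studied together. In the adversarial setting the losses are arbitrary, and the minimax regret is $\tilde\Theta((\lambda K)^{1/3}T^{2/3})$ (Arora et al., 2012; Dekel et al., 2014). In the stochastically constrained setting (Wei and Luo, 2018), the mean losses may drift, but arm $i$ always trails the best arm by $\Delta_i$. A best-of-both-worlds (BoBW) algorithm has to perform well in both without being told which one it faces.

Rouyer et al. (2021) gave the first such algorithm, and Amir et al. (2022) obtained a logarithmic bound. Their upper and lower bounds differ in the dependence on both the gaps and the horizon (Table 1). They posed the following two problems for algorithms with near-minimax adversarial regret.

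- **Open Question 1.** What is the optimal stochastically constrained regret for $K$ arms? In particular, can $\sum_i\lambda\log T/(\Delta_{\min}\Delta_i)$ be replaced by $\sum_i\lambda\log T/\Delta_i^2$?
- **Open Question 2.** If all gaps equal $\Delta$, is regret $o(\lambda K\log T/\Delta^2)$ possible?

Our approach comes from a different model. Kong, Zhou and Li (2022) study feedback graphs in which playing an arm need not reveal its reward. They separate exploration from exploitation and let the proportion of exploration decay like $t^{-1/3}$, which ties the cost of exploiting a wrong arm to the cost of exploring. Eliminated arms are resampled at individual decaying rates, and a failed test starts an adversarial algorithm.

Drift puts a bandit learner in the same position. Staying on one arm may reveal nothing about the gaps, so information has to be bought by switching. We carry their mechanism over to this setting, design suitable exploration steps, and prove lower bounds to answer both questions.

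| | Regret bound (stochastically constrained) | Regret bound (adversarial) |
|---|---|---|
| Rouyer et al. (2021) | $O\big(\sum_i\frac{(\lambda K)^{2/3}T^{1/3}+\log T}{\Delta_i}\big)$ | $O(B_0)$ |
| Amir et al. (2022) | $O\big(\sum_i\frac{(\lambda+\Delta_{\min})\log T}{\Delta_{\min}\Delta_i}\big)$, and $\Omega\big(\frac1{\Delta_{\min}^2\log^3T}\big)$ for $\lambda=1$ | $O(B_0)$ |
| Ours, adaptive drift | $\Theta\big(\sum_i\frac{(\lambda+\Delta_i)\log T}{\Delta_i^2}\big)$ | $O(B_0)$ |
| Ours, oblivious drift, $\lambda\le1$ | $O\big(\sum_i\frac{(\lambda+\Delta_i)\log T}{\Delta_i^2\log^2(2+\lambda/\Delta_i)}\big)$, tight up to $O(\log\log K)$ | $O(B_0)$ |

**Table 1.** Regret bounds for large $T$. Here $B_0=(\lambda K)^{1/3}T^{2/3}$, and the sums run over suboptimal arms. Section 5 gives the finite-time statements.

## 2 Related Work

Cesa-Bianchi et al. (2013) observed that a common random walk added to all losses confines information to the switches. Dekel et al. (2014) introduced the multiscale walk that we use in Section 7.2. Gan (2026) determined the minimax regret for unit costs, whose dependence on the horizon is $(T/\log T)^{2/3}$. That result prompted us to look for a gap-dependent logarithmic saving, and we claim no priority for the multiscale effect itself. Switching costs with feedback graphs are studied by Arora et al. (2019) and Cesa-Bianchi et al. (2026). The closest work to ours is Amir et al. (2022).

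BoBW algorithms based on testing begin with Bubeck and Slivkins (2012), whose resampling schedule Kong et al. (2022) adapt. Auer and Chiang (2016) showed that negative regret can pay for late detection, and used geometrically growing phases in a lower bound. We use both ideas. Our resampling probabilities are inversely proportional to an estimated advantage, as in log-barrier methods (Wei and Luo, 2018; Dann et al., 2023), and the resulting update is a proportional bet (Kelly, 1956). Our short probe is the action-centering estimator of Greenewald et al. (2017). Our long probe is a truncated discrete Hilbert transform, whose boundedness is classical.

## 3 Setting

There are $K\ge2$ arms. In round $t$ the learner selects $I_t\in[K]$ and observes $\ell_t(I_t)$, where $\ell_t\in[0,1]^K$. Set $I_0=0$, so that the first round counts as a switch. The regret is
$$Reg(T)=\max_{i\in[K]}\mathbb E\sum_{t=1}^T\big(\ell_t(I_t)-\ell_t(i)+\lambda\mathbf 1\{I_t\ne I_{t-1}\}\big).$$
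The learner knows $T$ and $\lambda$. Constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

In the **adversarial setting**, the loss sequence is fixed before the game.

In the **stochastically constrained setting**, $\ell_t$ is drawn from a distribution determined by the history $(\ell_s,I_s)_{s<t}$. Given this history, it is independent of the learner's private randomness. There is an arm $i^*$ such that
$$\mathbb E[\ell_t(i)-\ell_t(i^*)\mid(\ell_s,I_s)_{s<t}]=\Delta_i\quad\text{for all }t,i,$$
with $\Delta_i>0$ for $i\neq i^*$. In this setting $Reg(T)=\mathbb E\sum_t(\Delta_{I_t}+\lambda\mathbf 1\{I_t\neq I_{t-1}\})$.

We call the general case **adaptive drift**. The special case in which the distributions do not depend on the actions is **oblivious drift**. The definition of Amir et al. (2022) allows adaptive drift, while their lower bound uses oblivious drift. We treat both.

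## 4 Algorithm

Define the budget
$$B=(\lambda K)^{1/3}T^{2/3}+\sqrt{KT\log T}.$$
Like Amir et al. (2022), we assume $\lambda\ge\sqrt{K/T}$. We also assume $B\le T$, since otherwise the adversarial bound is trivial. Let $M\ge2$ be the largest power of two not exceeding $2B^2/(KT\log T)$. The assumptions give $\log T\geq1$ and $B\le2B_0\sqrt{\log T}$, and hence
$$KMT\log T\le2B^2,\qquad KM\log T\le2B,\qquad KM^2\le32\lambda B,\qquad\lambda\le B.\tag{1}$$

The algorithm runs in phases $r=1,2,\dots$, made of blocks of $m_r=2^{h_r}$ rounds. Here $m_r$ is the largest power of two not exceeding $\max\{2,\min\{\lambda2^r,2^r,M\}\}$. Thus
$$1\le h_r\le r,\qquad h_r\le h_{r+1}\le h_r+1,\qquad m_r\le M,\qquad m_r2^{-r}\le\lambda+2^{1-r}.\tag{2}$$

In each block the learner exploits an incumbent arm $J$, and it may explore one arm $i$ by a *probe of order $r$*. The block length is then a multiple of $m_r$. A probe plays $J$ except where specified below, and returns $X\in[-1,1]$. If $i=J$, it returns $0$. There are two types.

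**Short probe.** Choose a uniform round $s$ of the block and a fair sign $\xi$. Play $i$ in round $s$ if $\xi=1$. Return $X=\xi(2\ell_s(I_s)-1)$. For this type set $v_r=1$ and $\kappa_r=1/2$.

**Long probe.** Split the block into windows of $m_r$ rounds and choose one uniformly. Index its rounds by the integers modulo $m_r$, and choose a uniform position $s$. Play $i$ at positions $s,\dots,s+m_r/2-1$. Return
$$X=\frac1Z\sum_{u=1}^{m_r/2}\frac{\ell_{s+u-1}(i)-\ell_{s-u}(J)}{2u-1},\qquad Z=\sum_{u=1}^{m_r/2}\frac1{2u-1}.$$
All losses in this formula are observed. For this type set $v_r=150/h_r^2$ and $\kappa_r=m_r/2$.

For both types, $2^{-r}\le v_r\le150$. Put
$$n_r=\lceil420\,v_r4^r\log T\rceil,\qquad\theta_r=\frac{2^{-r}}{8v_r}\le\frac18.$$

---

**Algorithm 1: BoBW with Switching Costs**

1. **Input:** $K,T,\lambda$ and the probe type. Set $A\gets[K]$, $J\gets1$, $r\gets1$, $Q\gets0$. For every $i$, set $W(i)\gets18B$ and $r_i\gets1$.
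2. While at least $m_r$ rounds remain, repeat Lines 3–9.
3. For $i\notin A$, set $p(i)\gets m_r/(\theta_{r_i}W(i))$.
4. If $\sum_{i\notin A}p(i)>1/2$, start Fallback.
5. If $|A|>1$, let $a\in A$ have the fewest probes in this phase, and set $p(i)\gets\frac1{4|A|}+\frac14\mathbf 1\{i=a\}$ for $i\in A$. Otherwise set $p(J)\gets0$.
6. Choose arm $i$ with probability $p(i)$. With the remaining probability, choose no arm and play $J$ for $m_r$ rounds.
7. If $i$ was chosen, probe it with order $r_i$ in the next $m_r$ rounds. Update $W(i)\gets W(i)+m_rX/p(i)$ and $Q\gets Q+5\lambda+\kappa_{r_i}X$.
8. If $Q>B$ or $\min_{j\in A}W(j)<B$, start Fallback.
9. If $|A|>1$ and every active arm has at least $n_r$ probes in this phase, end the phase:
   - For $j\in A$, let $\hat d(j)$ be the mean of its first $n_r$ outcomes in this phase.
   - Set $J\gets\arg\min_{j\in A}\hat d(j)$, and then $A\gets\{j\in A:\hat d(j)\le\hat d(J)+2^{-r}\}$.
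   - Set $r\gets r+1$, and $r_j\gets r$ for $j\in A$.
10. Play $J$ in the remaining rounds.

---

The active set $A$ holds the arms that may still be optimal (Lines 5 and 9). The block length makes one block of exploitation cost no more than one probe, up to a constant. For $\lambda=1$ and $2^r\le M$, phase $r$ probes about once in $2^r$ rounds and lasts about $8^r$ rounds, ignoring $K$ and logarithms. This is the $t^{-1/3}$ proportion of Kong et al. (2022).

The quantity $W(i)-18B$ estimates the total advantage of the incumbents over arm $i$, and $Q$ estimates the cost of probing (Line 7). Once $i$ is eliminated, its order $r_i$ is frozen and its update becomes
$$W(i)\gets W(i)(1+\theta_{r_i}X).\tag{3}$$
Its score therefore stays positive. If the arm keeps losing, the score grows and its resampling rate falls. If the arm improves, it is resampled more often (Line 3).

**Fallback** controls the rest of the game. It uses blocks of length $b=\lceil\lambda^{2/3}(T/K)^{1/3}\rceil$ and a fresh copy of Tsallis-INF. In each block it draws $j,j'$ independently from the current Tsallis-INF distribution. It plays $j'$ in one uniformly chosen round $s$ and $j$ in all the others. Only $(j',\ell_s(j'))$ is fed back. A final incomplete block is spent on one arbitrary arm.

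## 5 Theoretical Guarantees and Discussions

Call an environment *admissible* if it is adversarial, has oblivious drift, or has adaptive drift while the probes are short.

**Theorem 5.1 (Main).** Suppose $\lambda\ge\sqrt{K/T}$ and $B\le T$. Algorithm 1 has $Reg(T)=O(B)$ in every admissible environment. Moreover:

(a) With short probes, under adaptive drift,
$$Reg(T)=O\Big(\sum_{i\ne i^*}\frac{(\lambda+\Delta_i)\log T}{\Delta_i^2}\Big).$$

(b) With long probes, under oblivious drift,
$$Reg(T)=O\Big(\sum_{i\ne i^*}\frac{(\lambda+\Delta_i)\log T}{\Delta_i^2\Lambda_i^2}\Big),\qquad\Lambda_i=\log_2\Big(2+\min\Big\{\frac\lambda{\Delta_i},\frac1{\Delta_i},M\Big\}\Big).$$

**Theorem 5.2 (Lower bounds).** Fix $\lambda>0$, $R\ge\max\{1,\lambda\}$, and gaps $\Delta_i\in(0,1/160]$ for $i\ne i^*$. Put $L_i=\max\{0,\log(T\Delta_i/(40R))\}$.

(a) Suppose an algorithm has regret at most $R$ under every adaptive drift. Then on independent Bernoulli losses with means $1/2+\Delta_i$,
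$$Reg(T)\ge\frac1{40}\sum_{i\ne i^*}\frac{(\lambda+\Delta_i)L_i}{\Delta_i^2}.$$

(b) Suppose an algorithm has adversarial regret at most $R$. For each integer $h\ge0$, there is an oblivious drift with the given gaps on which
$$Reg(T)=\Omega\Big(\sum_{i\neq i^*}\frac{L_i}{\Delta_i}\Big)\ \text{ if }h=0,\qquad Reg(T)=\Omega\Big(\frac\lambda{h^2}\sum_{i\ne i^*:\ \lambda/\Delta_i\le2^h}\frac{L_i}{\Delta_i^2}\Big)\ \text{ if }h\ge1.$$

### 5.1 Discussions

We always have $B=\tilde O(B_0)$, as the open questions require, and $B=O(B_0)$ once $\lambda\ge\sqrt{K\log^3T/T}$. To compare the two theorems, fix $K$, $\lambda$ and gaps at most $1/160$, and let $T$ grow. Then $M\to\infty$, and $R=\tilde O(B_0)$ gives $L_i=(1/3-o(1))\log T$.

**Adaptive drift.** The two parts (a) match up to an absolute constant, which answers Open Question 1. The gain over the previous upper bound can be of order $\sqrt K$, for example when one gap is $\Delta$ and the others are $\sqrt K\Delta$.

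The lower bound uses its hypothesis on only $2K-1$ environments, none of which depends on $T$. It therefore applies to any algorithm with logarithmic regret for every gap vector. For such algorithms the answer to Open Question 2 is no. Since the hard instance is i.i.d., they cannot have the saving in Theorem 5.1(b) either. This is why the probe type is an input.

**Oblivious drift.** For $\lambda\le1$ and equal gaps, the two parts (b) give the optimal rate
$$\Theta\Big(\frac{K(\lambda+\Delta)\log T}{\Delta^2\log^2(2+\lambda/\Delta)}\Big).$$
As $\Delta\to0$ this is $o(\lambda K\log T/\Delta^2)$, so here the answer to Open Question 2 is yes. The factor $\log T$ cannot be removed.

For unequal gaps the bounds are within $O(\log\log(4K))$ of each other. To see this, put $x_i=\lambda/\Delta_i$ and $x=\max_ix_i$. Arm $i$ contributes $x_i(x_i+1)/\Lambda_i^2$ times $(\log T)/\lambda$ to the upper bound. The choice $h=0$ matches all arms with $x_i\le1$. A choice $h\ge1$ matches all other arms with $\log_2x_i\le h\le3\Lambda_i$.

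- If $x<K^2$, then $O(\log\log(4K))$ values $h=0,1,2,4,\dots$ cover all arms. Take the best of them.
- If $x\ge K^2$, the arms with $x_i\le\sqrt x$ contribute $O(x^{3/2})$ in total, which the largest term absorbs. The single value $h=\lceil\log_2x\rceil$ covers the rest.

## 6 Proof of Theorem 5.1

For a block with incumbent $J$, let $d(i)$ be the block average of $\ell_t(i)-\ell_t(J)$ in the adversarial setting. In the constrained setting let $d(i)=\Delta_i-\Delta_J$. In either case, $d(i)$ is determined when the block starts and equals the conditional expectation of that block average.

**Lemma 6.1.** In an admissible environment, condition on the past and on the decision to probe $i$ with order $r$. Then
$$\mathbb EX=d(i),\qquad\mathbb E\sum_{t\in\text{block}}(\ell_t(I_t)-\ell_t(J))=\kappa_rd(i).$$
In the constrained setting, $\operatorname{Var}X\le v_r$. If in addition $|d(i)|\le2.5\cdot2^{-r}$, then $\mathbb EX^2\le v_r$.

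*Proof.* Assume $i\ne J$, and write $d=d(i)$. In a short probe, $\xi$ is independent of $s$ and $\ell_s$, even under adaptive drift. Averaging over $\xi$ and then $s$ gives both identities. The moment bounds follow from $|X|\le1$.

In a long probe, the losses are independent of the probe's randomness. Each position $s+u-1$ or $s-u$ is uniform over the block, which gives both identities. For the variance, put $y_t=\ell_t(J)-1/2$ and $\zeta_t=\ell_t(i)-\ell_t(J)-d$. Then $X-d=U_1+U_2$, where
$$U_1=\frac1Z\sum_u\frac{y_{s+u-1}-y_{s-u}}{2u-1},\qquad U_2=\frac1Z\sum_u\frac{\zeta_{s+u-1}}{2u-1}.$$

Fix the window and the losses. As a function of $s$, $U_1$ is a cyclic convolution of $y$. By Lemma 6.6, its Fourier multiplier at frequency $\omega$ has modulus
$$\frac2Z\Big|\sum_u\frac{\sin((2u-1)\omega/2)}{2u-1}\Big|\le\frac{5.2}Z.$$
Since $|y_t|\le1/2$, Parseval's identity gives $\mathbb EU_1^2\le(2.6/Z)^2$.

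Now fix the window and $s$ instead. The $\zeta_t$ are martingale differences with variance at most $1$, so $\mathbb EU_2^2\le\pi^2/(8Z^2)$.

We have $Z\ge\frac12\log(m_r+1)\ge h_r/3$. Hence $\operatorname{Var}X\le(4/Z)^2\le144/h_r^2$. Finally, $|d|\le2.5\cdot2^{-r}$ implies $|d|\le1.25/h_r$, which gives the last claim. ∎

**Lemma 6.2.** In every environment of Section 3, the conditional expected regret of Fallback against any fixed arm, including switching costs, is $O(B)$.

*Proof.* The vector $\ell_s$ is drawn before $j'$ is revealed. Thus Tsallis-INF plays an ordinary bandit game against a possibly adaptive adversary.

Let $q$ be its distribution in a block, and fix an arm $i$. The expected excess loss of the block over $i$ is $\sum_t(\langle q,\ell_t\rangle-\ell_t(i))$ in the adversarial setting. In the constrained setting it is $b(\langle q,\Delta\rangle-\Delta_i)$. Both equal $b\,\mathbb E[\ell_s(j')-\ell_s(i)]$.

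Each block has at most three switches. By Lemma 6.8, the total is at most
$$b\big(4\sqrt{KT/b}+1\big)+3\lambda T/b+b+\lambda=O(B).\qquad∎$$

We also record a bound on switches. A probed arm occupies at most two intervals of rounds, and the incumbent changes only immediately after a probe. So, outside Fallback,
$$\#\text{switches}\le1+5\cdot\#\text{probes}.\tag{4}$$

### 6.1 Regret Analysis in the Stochastically Constrained Setting

For $i\ne i^*$, let $\rho_i=\lfloor\log_2(2.5/\Delta_i)\rfloor\ge1$. Define
$$c_r=(\lambda+2^{-r})4^rv_r,\qquad\mathcal C=\sum_{i\ne i^*}\sum_{r\le\rho_i}c_r.$$
Note that $\mathcal C\ge c_1\ge\lambda+1$. By (2), $c_{\rho-k}\le2^{-k}(1+k)^2c_\rho$, so $\mathcal C\le12\sum_ic_{\rho_i}$. Also $2^{\rho_i}=\Theta(1/\Delta_i)$ and $h_{\rho_i}\ge\Lambda_i/4$. Parts (a) and (b) therefore both follow from
$$Reg(T)=O(\mathcal C\log T).\tag{5}$$

Call a completed phase $r$ *accurate* if $|\hat d(i)-d(i)|\le2^{-r}/8$ for all active $i$. Fix an arm and a phase, and apply Lemma 6.7 to the first $n_r$ centered outcomes, padded with zeros if the phase is not completed. By Lemma 6.1, the probability of an inaccurate estimate is at most
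$$2\exp\Big(-\frac{n_r4^{-r}/64}{2v_r+2^{-r}/6}\Big)\le2T^{-3}.$$
There are at most $T$ arms and $T$ phases. So an inaccurate phase occurs with probability at most $2/T$.

The *regular run* is the execution stopped at the first of three events: Fallback starts, the loop ends, or an inaccurate phase reaches Line 9. In the last case we stop before its updates. Whether a block belongs to the regular run is determined before the block starts.

We first locate the gaps of the arms.

**Lemma 6.3.** Throughout the regular run:

1. $i^*\in A$.
2. $\Delta_i\le2.5\cdot2^{-r_i}$ for all $i$. In particular, $r_i\le\rho_i$ for $i\ne i^*$.
3. $\Delta_i-\Delta_J\ge2^{-r_i}/2$ for all $i\notin A$.

*Proof.* The claims hold initially. Consider an accurate phase $r$, and put $\epsilon=2^{-r}$. Each difference $\hat d(i)-\hat d(j)$ is within $\epsilon/4$ of $\Delta_i-\Delta_j$.

It follows that $i^*$ survives, the new incumbent has gap at most $\epsilon/4$, and every survivor has gap at most $5\epsilon/4=2.5\cdot2^{-(r+1)}$. Every arm removed in this phase has gap greater than $3\epsilon/4$. All later incumbents have gap at most $\epsilon/4$, which gives the third claim. ∎

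Next we bound the cost of the regular run. Charge $m_r\Delta_J$ to each of its blocks, and a further $5\lambda+m_{r_i}\Delta_i$ if the block probes $i$. Let $G$ be the total charge.

**Lemma 6.4.** $\mathbb EG=O(\mathcal C\log T)$.

*Proof.* Consider a phase $r$ with $|A|>1$. It needs at most $|A|n_r$ outcomes, and each block supplies a needed outcome with probability at least $1/4$. Its conditional expected number of blocks is therefore at most
$$4|A|n_r\le8n_r\,|\{i\ne i^*:\rho_i\ge r\}|.$$
By (2) and Lemma 6.3, the incumbent and an active probe are together charged at most $10(\lambda+2^{-r})$ per block. These charges sum to $O(\mathcal C\log T)$ in expectation. When $|A|=1$, the incumbent is $i^*$ and is charged nothing.

It remains to count the probes of eliminated arms. Condition on the history when $i$ is eliminated in the regular run. Its score $w$ is then at least $B$, by Line 8. Write $\epsilon=2^{-r_i}$, $\theta=\theta_{r_i}$ and $v=v_{r_i}$.

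Each later regular probe of $i$ has $\mathbb EX\ge\epsilon/2$ and $\mathbb EX^2\le v$, by Lemmas 6.1 and 6.3. For $|z|\le1/8$ we have $(1+z)^{-2}\le1-2z+4z^2$. Thus, conditionally on the past,
$$\mathbb E(1+\theta X)^{-2}\le1-\theta\epsilon+4\theta^2v=1-\theta\epsilon/2.\tag{6}$$
Jensen's inequality then gives $\mathbb E\log(1+\theta X)\ge\theta\epsilon/4$.

Let $N_i$ count these probes, and let $w'$ be the score at the end of the regular run. The expected increase of the score in a block is $m_rd(i)\le m_r$, so $\mathbb Ew'\le w+T$. By (3) and Jensen's inequality,
$$\frac{\theta\epsilon}4\,\mathbb EN_i\le\mathbb E\log\frac{w'}w\le\log(1+T/B)\le\log T.$$
Hence $\mathbb EN_i\le32v4^{r_i}\log T$. Each of these probes is charged at most $10(\lambda+\epsilon)$, for a total of $O(c_{r_i}\log T)$. Summing over $i$ completes the proof. ∎

The tests may raise a false alarm, but the next lemma shows that this is rare enough.

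**Lemma 6.5.** The regular run ends by starting Fallback with probability $O(\mathcal C\log T/B)$.

*Proof.* All processes below are stopped at the end of the regular run. We bound the three tests separately.

**The test in Line 4.** For $i\ne i^*$, define
$$\Phi_i=\begin{cases}\max_{r\le\rho_i}(\theta_rB)^{-2},&i\in A,\\(\theta_{r_i}W(i))^{-2},&i\notin A.\end{cases}$$
Elimination cannot increase $\Phi_i$. By (3) and (6), $\sum_i\Phi_i$ is a nonnegative supermartingale. If the test fires, Cauchy–Schwarz gives $\sum_i\Phi_i>1/(4KM^2)$. By the maximal inequality, this has probability at most
$$\frac{4KM^2}{B^2}\sum_{i\ne i^*}\max_{r\le\rho_i}\theta_r^{-2}=O(\mathcal C/B).$$
Here we used (1) and $\lambda\theta_r^{-2}=64\lambda4^rv_r^2\le9600c_r$.

**The test on $Q$.** Split each increment of $Q$ into $5\lambda+\kappa_{r_i}d(i)$ and $\kappa_{r_i}(X-d(i))$. Every partial sum of the first parts is at most $G$. The second parts are martingale differences with variance at most $M^2$, and there are at most $G/(5\lambda)$ of them. By Markov's and Kolmogorov's inequalities, the test fires with probability at most
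$$\frac{2\,\mathbb EG}B+\frac{4M^2\,\mathbb EG}{5\lambda B^2}=O(\mathbb EG/B).$$

**The test on active scores.** While $i$ is active, the increment of $W(i)$ has conditional mean $m_r(\Delta_i-\Delta_J)$. Every partial sum of these means is at least $-G$. So $W(i)<B$ requires either $G>B$ or that the centered sum falls below $-16B$.

The centered increments are bounded by $5KM$, and their conditional variances sum to at most $4KMT$. By Lemma 6.7 and (1), the second event has probability at most
$$\exp\Big(-\frac{256\log T}{16+320/3}\Big)\le T^{-2}.$$
Over all arms, the test fires with probability at most $\mathbb EG/B+1/T$.

Lemma 6.4 completes the proof. ∎

We now combine the parts.

- By (4), the regular run costs at most $\lambda+\mathbb EG$.
- If it reaches Line 10, the remaining rounds cost at most $m_r\Delta_J=O(\lambda+1)$.
- The rounds after an inaccurate phase contribute at most $(1+\lambda)T\cdot2/T$.
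- Starting Fallback from the regular run contributes $O(\mathcal C\log T)$, by Lemmas 6.2 and 6.5.

This proves (5).

### 6.2 Regret Analysis in the Adversarial Setting

The following argument holds in every admissible environment. Let $\tau$ be the number of rounds played in the loop, and let $J_t$ be the incumbent in round $t$. Below, $W(i)$ and $Q$ denote final values.

Fix an arm $i$. In each block, its score has conditional expected increment $m_rd(i)$. This also holds when $p(i)=0$, since then $i=J$.

An active score is at least $B$ before a block and falls by at most $4KM\le8B$ during it. An eliminated score is positive. Hence $W(i)\ge-7B$. There are at most $T$ blocks, so optional stopping gives
$$\mathbb E\sum_{t\le\tau}(\ell_t(J_t)-\ell_t(i))=18B-\mathbb EW(i)\le25B.$$
In the same way, Lemma 6.1 and Line 8 give
$$\mathbb E\Big[\sum_{t\le\tau}(\ell_t(I_t)-\ell_t(J_t))+5\lambda\cdot\#\text{probes}\Big]=\mathbb EQ\le B+5\lambda+M.$$

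Add these two bounds and use (1) and (4). The regret of the loop against $i$ is $O(B)$. Line 10 adds at most $M$, and Fallback adds $O(B)$ by Lemma 6.2. This completes the proof of Theorem 5.1. ∎

### 6.3 Technical Lemmas

**Lemma 6.6 (classical).** For all $n$ and $x$, $\big|\sum_{u=1}^n\frac{\sin((2u-1)x)}{2u-1}\big|\le1+\pi/2<2.6$.

*Proof.* By symmetry, assume $0<x\le\pi/2$, and put $U=\lfloor1/x\rfloor$. The terms with $u\le U$ contribute at most $Ux\le1$. The partial sums $\sum_{u\le k}\sin((2u-1)x)=\sin^2(kx)/\sin x$ lie in $[0,\pi/(2x)]$. Summation by parts bounds the remaining terms by $\pi/(2x(2U+1))\le\pi/2$. ∎

**Lemma 6.7 (Freedman, 1975).** Let $Z_k$ be martingale differences with $|Z_k|\le\beta$, whose conditional variances sum to at most $V$. For $x>0$,
$$\mathbb P\Big(\max_n\sum_{k\le n}Z_k\ge x\Big)\le\exp\Big(-\frac{x^2}{2V+2\beta x/3}\Big).$$

**Lemma 6.8 (Zimmert and Seldin, 2021, Theorem 1).** Consider $n$ rounds of a $K$-armed bandit with losses in $[0,1]$, chosen by a possibly adaptive adversary. Tsallis-INF with importance-weighted estimates has expected regret at most $4\sqrt{Kn}+1$ against every fixed arm.

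## 7 Proof of Theorem 5.2

Call round $t$ an *$i$-switch* if exactly one of $I_{t-1},I_t$ equals $i$. Every switch is an $i$-switch for at most two arms.

### 7.1 Lower Bound under Adaptive Drift

Let $\mathbb P$ be the law of the actions and observations on the Bernoulli instance with means $\mu_j=1/2+\Delta_j$. Fix $i\ne i^*$. Let $N_i$ count the plays of $i$, and let $S_i$ count the $i$-switches.

Consider two alternatives with Bernoulli losses, whose means in round $t$ are
$$\mu'_j=\mu_j-2\Delta_i\mathbf 1\{j=i\},\qquad\mu''_{t,j}=\mu'_j+2\Delta_i\mathbf 1\{I_{t-1}=i\}.$$
Both are stochastically constrained with best arm $i$, and all their other gaps are at least $\Delta_i$.

In the first alternative, the observed mean differs from $\mu_{I_t}$ only when $I_t=i$. In the second, it differs only at $i$-switches. Each difference has size $2\Delta_i$, and all means lie in $[0.49,0.52]$. The chain rule therefore gives
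$$\mathrm{KL}(\mathbb P\|\mathbb P')\le20\Delta_i^2\,\mathbb EN_i,\qquad\mathrm{KL}(\mathbb P\|\mathbb P'')\le20\Delta_i^2\,\mathbb ES_i.$$

Let $E=\{N_i\ge T/2\}$, and let $\tilde{\mathbb P}$ be either alternative. The regret hypothesis and the Bretagnolle–Huber inequality give
$$\frac{4R}{T\Delta_i}\ge\mathbb P(E)+\tilde{\mathbb P}(E^c)\ge\tfrac12e^{-\mathrm{KL}(\mathbb P\|\tilde{\mathbb P})}.$$
So both $\mathbb EN_i$ and $\mathbb ES_i$ are at least $L_i/(20\Delta_i^2)$. Part (a) follows from $Reg(T)\ge\sum_{i\ne i^*}(\Delta_i\mathbb EN_i+\frac\lambda2\mathbb ES_i)$. ∎

### 7.2 Lower Bound under Oblivious Drift

**The instance.** For $\tau=1,2,4,\dots$, split the epoch $(\tau,2\tau]$ into segments of length $\min\{2^h,\tau\}$. Round 1 forms its own segment. Number the positions of each segment from $0$, and call position $0$ its root. For any other round $t$, the parent $\pi(t)$ is obtained by clearing the lowest nonzero binary digit of its position.

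Let $Y_t=Y_{\pi(t)}+\xi_t$, where the $\xi_t$ are independent $N(0,1/(h+1))$ variables. At a root, any quantity indexed by $\pi(t)$ is taken to be zero. Each $Y_t$ is a centered Gaussian with variance at most $1$. Parent edges of equal length do not overlap, so at most $h$ edges span any pair of consecutive rounds.

Define
$$g(y)=\tfrac12+\tfrac1{16}\max\{-4,\min\{4,y\}\},\qquad\ell_t(j)=g(Y_t)+\Delta_j.$$
This is an oblivious drift with the required gaps. Denote its law by $\mathbb P$.

**The alternative.** Fix $i\ne i^*$ and a power of two $\tau\in[10R/\Delta_i,T/2]$. There are at least $L_i$ such values. Let $N$ and $S$ count the plays of $i$ and the $i$-switches in $(\tau,2\tau]$.

Put $\delta=160\Delta_i\le1$. Under the alternative $\mathbb P'$, arm $i$ has loss $g(Y_t-\delta)+\Delta_i$ in this epoch, and all losses are zero after round $2\tau$. Nothing else changes. Both environments are mixtures of fixed loss sequences, so the adversarial guarantee applies to both.

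Under $\mathbb P$ we have $\Delta_i\mathbb EN\le R$, so $\mathbb EN\le0.1\tau$.

The reduction $g(Y_t)-g(Y_t-\delta)$ lies in $[0,10\Delta_i]$. It equals $10\Delta_i$ when $|Y_t|\le3$, which has probability at least $0.99$. Comparing the learner with arm $i$ under $\mathbb P'$ gives
$$R\ge-2\tau\Delta_i+9.9\tau\Delta_i-10\Delta_i\mathbb E'N.$$
Thus $\mathbb E'N\ge0.78\tau$. The two laws of $N$ are at total variation distance at least $0.68$. By Pinsker's inequality, their divergence is at least $1/2$.

**Bounding the divergence.** Put $a_t=\mathbf 1\{I_t=i,\ \tau<t\le2\tau\}$. Let $O_t=Y_t$ under $\mathbb P$, and $O_t=Y_t-\delta a_t$ under $\mathbb P'$. Up to round $2\tau$, the observed loss is $g(O_t)+\Delta_{I_t}$ under both laws.

Given $I_t$ and the earlier pairs $(I_s,O_s)$, the variable $O_t$ is Gaussian with variance $1/(h+1)$. Its mean is $O_{\pi(t)}$ under $\mathbb P$ and $O_{\pi(t)}-\delta(a_t-a_{\pi(t)})$ under $\mathbb P'$. Let $D$ count the rounds with $a_t\ne a_{\pi(t)}$. Data processing and the chain rule give
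$$\tfrac12\le\tfrac12(h+1)\delta^2\,\mathbb ED.\tag{7}$$

If $h=0$, every round is a root and $D=N$. Then (7) gives $\Delta_i\mathbb EN\ge\Delta_i/\delta^2=\Omega(1/\Delta_i)$.

Now let $h\ge1$ and $\lambda/\Delta_i\le2^h$. Since $R\ge\lambda$, the segments of this epoch have length at least $\lambda/\Delta_i$. Each non-root round counted by $D$ has a parent edge spanning an $i$-switch, so there are at most $hS$ of them. If a root is counted, then its segment either contains an $i$-switch or is spent entirely on $i$. Hence
$$D\le(h+1)S+\frac{\Delta_iN}\lambda\le\frac{h+1}\lambda(\lambda S+\Delta_iN).$$
By (7),
$$\mathbb E[\lambda S+\Delta_iN]\ge\frac\lambda{(h+1)^2\delta^2}=\Omega\Big(\frac\lambda{h^2\Delta_i^2}\Big).$$

The expectations in these cost bounds are all taken under the same law $\mathbb P$. Summed over arms and epochs, the left sides total at most $2Reg(T)$. This proves part (b). ∎

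## 8 Conclusion

With drifting losses, a bandit with switching costs behaves like a feedback graph without self-loops. Separating exploration from exploitation then gives near-minimax adversarial regret together with a logarithmic bound in which each arm pays according to its own gap. The bound is optimal under adaptive drift. Under oblivious drift it improves by a squared logarithm, and this improvement is optimal for equal gaps when $\lambda\le1$.

Some questions remain. Under oblivious drift, our bounds differ by $O(\log\log K)$ for very uneven gaps, and we have not determined the exact dependence on large $\lambda$. Our adversarial guarantee also does not include the logarithmic improvement of Gan (2026).
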